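# Hierarchical Graph Clustering with Constraints on Cluster Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the approximation of a sequence of graphs on $n$ vertices by a nested sequence of cluster graphs (hierarchical correlation clustering). At each level $t$, the cluster sizes are required either to be at most $p_t$ or to equal $p_t$. If the levels with exact sizes lie below all other levels, we give a polynomial time algorithm whose performance guarantee is an absolute constant, independent of the number of levels, their weights, and the numbers $p_t$. For every other arrangement of the two constraints, even the guarantee $2^n$ is impossible unless P = NP. As a consequence, a distance matrix can be fitted, within a constant factor in total error, by an ultrametric with bounded ball sizes or by a copy of a given homogeneous ultrametric.

Keywords: *hierarchical clustering, cluster size, ultrametric, approximation algorithm, performance guarantee*

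## INTRODUCTION

In graph clustering, similarity of objects is described by a graph, and one seeks a partition that contradicts this graph on as few pairs as possible. Many classifications have several levels: objects form groups, groups form larger groups, and so on. The sizes of the groups are often dictated by the application. For example, tasks are assigned to processors, machines, and racks, each with its own capacity.

Il'ev, Il'eva, and Navrotskaya [1] considered two constraints for a single level: all clusters have at most $p$ vertices, or all have exactly $p$ vertices. They showed that the first problem belongs to *APX* for each fixed $p$. For many levels without size constraints, a constant performance guarantee was obtained by Cohen-Addad, Das, Kipouridis, Parotsidis, and Thorup [12]. We determine exactly which combinations of the two constraints can be imposed on a hierarchy without losing a constant guarantee.

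Section 1 recalls the known problems and results. Section 2 states the hierarchical problem with size constraints and shows that it is inapproximable as soon as a level with exact sizes lies above a level with bounded sizes. Section 3 contains the main result (Theorem 6): in all remaining cases, one algorithm achieves one absolute constant. In particular, this holds when all levels have bounded sizes and when all levels have exact sizes.

## 1. THE PROBLEMS AND A SURVEY OF KNOWN RESULTS

All graphs are undirected and have no loops or multiple edges. A *cluster graph* is a disjoint union of complete graphs, whose vertex sets are its *clusters*. For graphs on the same set $V$, $|V|=n$, put $d(G,M)=|E(G)\,\Delta\,E(M)|$.

**Problems $\mathbf A$, $\mathbf A^{1,p}$, and $\mathbf A^p$.** Given $G$, minimize $d(G,M)$ over all cluster graphs $M$, over those with clusters of size at most $p$, and over those with clusters of size exactly $p$, respectively.

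Problem $\mathbf A$, also called correlation clustering [7], is *APX*-hard [11]. The other two problems are NP-hard for each fixed $p\ge3$ [2]. For Problem $\mathbf A^{1,p}$, the guarantee $\lfloor(p-1)^2/2\rfloor+1$ was proved in [1] and the guarantee 6 in [17]. Better bounds for $p=3,4$ appear in [3, 15]. Ma et al. [16] recently gave a randomized $(356/203+\varepsilon)$-approximation algorithm for arbitrary $p$.

An *$L$-graph* is a sequence $G=(G_1,\dots,G_L)$ of graphs on a common vertex set. It is a *hierarchy* if all $G_t$ are cluster graphs and $E(G_1)\subseteq\dots\subseteq E(G_L)$. Given positive rational weights $w_1,\dots,w_L$, define the metric
$$d(G,M)=\sum_{t=1}^L w_t\,d(G_t,M_t).$$

**Problem $\mathbf H$.** Given an $L$-graph $G$ and the weights, find a hierarchy $M$ minimizing $d(G,M)$.

This problem includes the fitting of distances by an ultrametric with least total error. Ailon and Charikar [4] obtained the guarantee $O(\log n\log\log n)$ for the latter. We shall use the following result.

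**Theorem 1** [12]. *Problem $\mathbf H$ has a deterministic polynomial time algorithm whose performance guarantee is an absolute constant $\alpha$.*

An, Kao, Lee, and Lee [5] reduced the constant to $25.7846$. These algorithms do not control cluster sizes. We know of no earlier performance guarantee for the following problem with two or more levels.

## 2. THE HIERARCHICAL PROBLEM WITH CONSTRAINTS ON THE CLUSTER SIZES

Let $I\subseteq\{1,\dots,L\}$. The levels in $I$ are called *exact*.

**Problem $\mathbf H^p_I$.** Given an $L$-graph $G$, the weights, and integers $1\le p_1\le\dots\le p_L\le n$, find a hierarchy $M$ minimizing $d(G,M)$ subject to the following condition: each cluster of $M_t$ has exactly $p_t$ vertices if $t\in I$, and at most $p_t$ vertices if $t\notin I$.

A feasible solution exists if and only if each $p_t$ with $t\in I$ divides the next such number and divides $n$. We always assume this. For $L=1$ we recover Problems $\mathbf A^{1,p}$ and $\mathbf A^p$.

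**Theorem 2.** *Fix $L$ and $I$, and suppose that $I$ is not of the form $\{1,\dots,\ell\}$ with $0\le\ell\le L$. Unless* P = NP*, Problem $\mathbf H^p_I$ has no polynomial time algorithm with performance guarantee $2^n$.*

*Proof.* There is a level $t\notin I$ with $t+1\in I$. Take an instance of the strongly NP-complete problem 3-Partition [13]: integers $b_1,\dots,b_{3m}\in(b/4,b/2)$ with sum $mb$ are to be split into $m$ groups of sum $b$.

Let $G_t$ consist of disjoint cliques of sizes $b_i$, and let the other graphs have no edges. Put $p_\tau=1$ for $\tau<t$ and $p_\tau=b$ for $\tau\ge t$. Put $w_t=2^nLn^2$, and let the other weights equal 1.

If the splitting exists, there is a feasible hierarchy with $M_t=G_t$, and its cost is less than $Ln^2$. Otherwise every feasible hierarchy has $M_t\ne G_t$ and costs at least $2^nLn^2$. □

In the remaining cases the levels still interact. For example, let $G_1$ consist of two cliques $K_m$, and let $G_2=K_{2m}$, $p_1=m$, $p_2=2m-1$, and $I=\varnothing$. Detaching one vertex costs $w_1(m-1)+w_2(2m-1)$, while separating the two cliques costs $w_2m^2$. Either choice can be worse than the other by an unbounded factor. Thus it is not enough to make the best repair at each level in turn.

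## 3. AN APPROXIMATION ALGORITHM FOR PROBLEM $\mathbf H^p_I$

From now on $I=\{1,\dots,\ell\}$, where $\ell$ and $L$ are part of the input. Put $p_0=1$ and $P=p_\ell$.

As in the downsizing procedure of [16] for one level, we first ignore the sizes and then repair the solution. Section 3.1 repairs the exact levels, and Section 3.2 repairs the others.

Clusters of different levels are regarded as different objects even when they coincide as sets. The clusters of level 0 are the single vertices. The *children* of a cluster of level $t$ are the clusters of level $t-1$ contained in it.

### 3.1. The Case of Exact Sizes

Here we assume that $\ell\ge1$ and $1<p_1<\dots<p_\ell$. Call a hierarchy *regular* if, for every $t\le\ell$, all its clusters of level $t$ have size $p_t$.

Let $X$ be any hierarchy on $V$, and let $C$ be a cluster of $X$ of level $t$. If $t\le\ell$, put $g(C)=\bigl||C|-p_t\bigr|$. If $t>\ell$, let $g(C)$ be the distance from $|C|$ to $\{P,2P,\dots\}$. Define
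$$\Lambda=\sum_{t=1}^L w_t\sum_{C\text{ of level }t}|C|\,g(C).$$
If $M$ is regular, each vertex of $C$ lies in at least $g(C)$ pairs on which $X_t$ and $M_t$ differ. Hence
$$\Lambda\le2\,d(X,M).\tag{1}$$

We show that this bound is tight up to an absolute constant. The surplus or shortage of each cluster will be passed upward as a signed combination of small regular pieces. For this we need to subtract $L$-graphs.

Write $A+B$ for the disjoint union of $L$-graphs and $|A|$ for the number of vertices. The *cost* of a bijection $f\colon A\to B$ between the vertex sets is $d(f(A),B)$. The map in the next lemma is the usual subtraction of bijections underlying the involution principle [14]. The point is that it does not increase the cost.

**Lemma 1.** *From a bijection $f\colon A+Z\to B+Z$ one can construct in polynomial time a bijection $f'\colon A\to B$ of no greater cost.*

*Proof.* Take $A$, $B$, and $Z$ disjoint. For $x\in A$, let $f'(x)$ be the first of $f(x),f^2(x),\dots$ that lies in $B$. It exists because $f$ is injective and $x$ has no preimage. The same construction applied to $f^{-1}$ gives the inverse of $f'$.

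Fix a level, and let $xy$ be an edge of $A$ that $f'$ maps to a nonedge. Apply $f$ repeatedly to the pair $xy$ until one of its ends reaches $B$. The last pair either equals $f'(x)f'(y)$ or has one end in $B$ and one in $Z$. In both cases it is a nonedge, so at some step $f$ maps an edge to a nonedge.

The sequences of pairs arising from different edges of $A$ are disjoint. Therefore $f'$ destroys no more edges than $f$. By symmetry, it creates no more edges than $f$. □

We use formal differences of $L$-graphs, with $A-B=A'-B'$ meaning that $A'+B$ and $A+B'$ are isomorphic. If $|A|=|B|$, let $\|A-B\|$ be the least cost of a bijection $A\to B$.

This number does not depend on the representation of the difference. Indeed, a bijection $A\to B$ gives a bijection $A'+B\cong A+B'\to B+B'$ of the same cost, and Lemma 1 removes $B$. Inverses and disjoint unions of bijections now give
$$\|-z\|=\|z\|,\qquad \|z+z'\|\le\|z\|+\|z'\|.\tag{2}$$
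All identities below merely regroup copies of explicitly given $L$-graphs. So each use of (2) constructs a bijection from those already found.

Let $R_0$ be a single vertex. For $1\le\tau\le\ell$, obtain $R_\tau$ from $p_\tau/p_{\tau-1}$ copies of $R_{\tau-1}$ by making level $\tau$ complete. Thus $R_\tau$ has $p_\tau$ vertices and no edges above level $\tau$. Put $\Delta_\tau=R_\tau-(p_\tau/p_{\tau-1})R_{\tau-1}$. Then
$$\|\Delta_\tau\|\le w_\tau p_\tau^2/2.\tag{3}$$

Add to $X$ an auxiliary level $L+1$ of weight zero with the single cluster $V$. Number the vertices by $1,\dots,n$ so that every cluster consists of consecutive numbers. Fix an offset $\omega\in\{1,\dots,P\}$.

**Rule 1.** Process the clusters from the bottom up. For a cluster $C$ of level $t\ge1$, put $s=\min\{t,\ell\}$. Define integers $\nu_\tau(C)$ and residues $e_\tau(C)=|C|-p_\tau\nu_\tau(C)$, $0\le\tau\le s$, as follows.

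- Put $\nu_0(C)=|C|$.
- Let $\nu_s(C)$ be the number of vertices of $C$ congruent to $\omega$ modulo $p_s$. Write $e(C)=e_s(C)$.
- For $1\le\tau<s$, start with the sum of $\nu_\tau(C')$ over the children $C'$ of $C$. While $|e_\tau(C)|>2p_\tau/3$, change $\nu_\tau(C)$ by one so as to decrease $|e_\tau(C)|$. Let $c_\tau(C)$ be the total signed change.

The threshold $2/3$ leaves slack that makes the carries $c_\tau$ rare, as in redundant signed-digit arithmetic [6].

**Lemma 2.** *For every cluster $C$ of positive level,*
$$\sum_{\tau=0}^{s-1}|e_{\tau+1}(C)-e_\tau(C)|\le9|e(C)|.\tag{4}$$
*For $1\le\tau<\ell$,*
$$p_\tau\sum_{C\text{ of level}>\tau}|c_\tau(C)|\le3\sum_{C\text{ of level }\tau}|e(C)|.\tag{5}$$

*Proof.* For $\tau<s$ we have $e_\tau\equiv e\pmod{p_\tau}$ and $|e_\tau|\le2p_\tau/3$. Hence $e_\tau=e$ whenever $p_\tau>3|e|$. The numbers $p_\tau$ at least double at each step, so those not exceeding $3|e|$ have sum at most $6|e|$. The corresponding $|e_\tau|$ have sum at most $4|e|$. Thus the left side of (4) is at most $2\cdot4|e|+|e|$.

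Each unit change in Rule 1 decreases $|e_\tau(C)|$ by at least $p_\tau/3$. Therefore
$$p_\tau|c_\tau(C)|/3\le\sum_{C'}|e_\tau(C')|-|e_\tau(C)|,$$
where $C'$ ranges over the children of $C$. Summing over the clusters above level $\tau$ gives (5). □

For a cluster $C$ of level $t\ge 1$, we define three objects.

- $X_C$ is the restriction of $X$ to $C$, with all edges above level $t$ erased.
- $T_C=\nu_t(C)R_t$ if $t\le\ell$. If $t>\ell$, then $T_C$ is the sum of $T_{C'}$ over the children, with level $t$ made complete.
- The *remainder* is
$$\rho_C=\sum_{\tau=0}^{s-1}\frac{e_{\tau+1}(C)-e_\tau(C)}{p_\tau}\,R_\tau .$$

The coefficients of $\rho_C$ are integers. Since $\nu_\ell$ is additive over children above level $\ell$, we always have $|T_C|=p_s\nu_s(C)\le|C|+p_s$. At level 0 put $X_C=T_C=R_0$ and $\rho_C=0$.

Let $\chi(C)=1$ if $t\le\ell$ and $\nu_t(C)\ge2$, and let $\chi(C)=0$ otherwise.

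**Lemma 3.** *Put $z_C=X_C-T_C-\rho_C$. For a cluster $C$ of level $t\ge1$ with children $C'$,*
$$\|z_C\|\le\sum_{C'}\|z_{C'}\|+\sum_{\tau=1}^{s-1}|c_\tau(C)|\frac{w_\tau p_\tau^2}{2}+w_t\Bigl(9|e(C)|(|C|+p_s)+\chi(C)\frac{|C|^2}{2}\Bigr).$$

*Proof.* Comparing the coefficients of each $R_\tau$, we find
$$\nu_s(C)R_s+\rho_C=|C|R_0+\sum_{\tau=1}^s\nu_\tau(C)\Delta_\tau.\tag{6}$$
Let $X_C^\circ$ and $T_C^\circ$ be obtained by erasing the edges of level $t$. Then $X_C^\circ=\sum X_{C'}$. If $t\le\ell$, then $T_C^\circ=T_C-\nu_t(C)\Delta_t$. If $t>\ell$, then $T_C^\circ=\sum T_{C'}$ and $\nu_\ell(C)=\sum\nu_\ell(C')$. In both cases, (6) for $C$ and for its children gives
$$X_C^\circ-T_C^\circ-\rho_C=\sum_{C'}z_{C'}-\sum_{\tau=1}^{s-1}c_\tau(C)\Delta_\tau .$$

Write $\rho_C=F-F'$ by separating the positive and negative coefficients. By (4), $|F|+|F'|\le9|e(C)|$. By (2) and (3), there is a bijection $X_C^\circ+F'\to T_C^\circ+F$ whose cost is at most the first two sums in the statement.

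Use the same bijection as a map $X_C+F'\to T_C+F$. New errors occur only at level $t$, and they are of three kinds.

- A pair in $C$ has an end mapped into $F$. There are at most $|C||F|$ such pairs.
- An edge of $T_C$ has an end coming from $F'$. There are at most $|T_C||F'|$ such edges.
- A pair in $C$ is mapped to a nonedge of $T_C$. This requires $\chi(C)=1$, and there are at most $|C|^2/2$ such pairs.

Adding these bounds proves the lemma. □

Every $p_\tau$ with $\tau\le\ell$ divides $n$, and $|e_\tau(V)|<p_\tau$. So all residues of $V$ vanish and $\rho_V=0$. Moreover, $T_V$ is a regular hierarchy on $n$ vertices.

**Algorithm $A_1$:**

*Input:* a hierarchy $X$.

*Step 1.* For each $\omega\in\{1,\dots,P\}$, apply Rule 1.

*Step 2.* For each $\omega$, construct the bijections of Lemma 3 from the bottom up. Use the last one to transfer $T_V$ to the set $V$.

*Step 3.* Among these $P$ hierarchies, return a hierarchy $Y$ nearest to $X$.

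*End.*

**Theorem 3.** *Algorithm $A_1$ runs in polynomial time and returns a regular hierarchy $Y$ such that, for every regular hierarchy $M$,*
$$d(X,Y)\le61\Lambda\le122\,d(X,M).$$

*Proof.* The bijection stored for a cluster has at most $|C|+9|e(C)|\le10n$ vertices in its domain. By (5), the copies of $\Delta_\tau$ also have polynomial total size. Hence the running time is polynomial.

Choose $\omega$ uniformly at random. Fix a cluster $C$ of level $t$, $1\le t\le L$, and write $p=p_s$ and $g=g(C)$. The number $\nu_s(C)$ is a rounding of $|C|/p$ up or down, with mean $|C|/p$. If $\varphi$ is the fractional part of $|C|/p$, then
$$\mathbb E|e(C)|=2p\varphi(1-\varphi)\le2\operatorname{dist}(|C|,p\mathbb Z)\le2\min\{|C|,g\}.$$
Since $p\le|C|+g$, it follows that
$$|C|\,\mathbb E|e(C)|\le2|C|g,\qquad p\,\mathbb E|e(C)|\le4|C|g.\tag{7}$$

Also $\mathbb E\chi(C)\,|C|^2/2\le|C|g$. This needs checking only for $t\le\ell$ and $|C|>p$. If $|C|<2p$, then $\mathbb E\chi(C)=g/p$. Otherwise $g\ge|C|/2$.

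Now sum the inequalities of Lemma 3 over all clusters. Their last terms contribute at most $(9\cdot6+1)\Lambda=55\Lambda$ in expectation. By (5) and (7), the carries contribute at most $\frac32\cdot4\Lambda=6\Lambda$. Thus some offset gives cost at most $61\Lambda$. The second inequality is (1). □

### 3.2. The Case of Bounded Sizes

Let $Y$ be a hierarchy that has the required sizes at the levels $1,\dots,\ell$. For $\ell=0$ it is arbitrary. Call its clusters of level $\ell$ *blocks*. Each block has $P$ vertices.

The clusters of levels $\ell,\dots,L$ are the nodes of a rooted forest whose leaves are the blocks. The other nodes are called *inner*. Write $u\prec v$ if $u$ is a proper descendant of $v$. Let $S_v$ be the set of blocks in $v$, and put $n_v=|S_v|$. For an inner node $v$ of level $t$, put
$$q_v=\lfloor p_t/P\rfloor,\qquad a_v=w_tP^2n_v.$$

A *core system* assigns to each node a set $K_v\subseteq S_v$, with $K_v=S_v$ for leaves, so that
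$$u\prec v\quad\Longrightarrow\quad K_u\subseteq K_v\ \text{ or }\ K_u\cap K_v=\varnothing .$$
Its *cost* is $\sum a_v(n_v-|K_v|)$, summed over the inner nodes. It is *admissible* if $|K_v|\le q_v$ for all inner $v$.

For $u\prec h$, the *detachment* $(u,h)$ removes $K_u$ from every $K_v$ with $u\prec v\preceq h$. A family of detachments is applied simultaneously, using the original sets $K_u$.

**Lemma 4.** (a) *An admissible core system yields a feasible hierarchy $M$ with $d(Y,M)$ at most the cost of the system.*

(b) *Applying a family of detachments to a core system gives a core system.*

*Proof.* (a) Keep the first $\ell$ levels of $Y$. At a level $t>\ell$, form the clusters from the maximal cores among the nodes of level at most $t$. These cores partition the blocks, and the partitions are nested. The size bounds hold because $p_t$ is nondecreasing. The resulting hierarchy refines $Y$. Within a node $v$ it separates at most $P(n_v-|K_v|)\cdot Pn_v$ pairs.

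(b) Let $v\prec v'$ and $K_v\subseteq K_{v'}$; disjoint cores remain disjoint. Suppose that the new core of $v$ meets a set $K_u$ removed from $K_{v'}$. Then $u$ and $v$ are comparable. If $u\prec v$, the same detachment removes $K_u$ from $K_v$, a contradiction. Hence $v\preceq u$ and $K_v\subseteq K_u$, so the new cores of $v$ and $v'$ are disjoint. If there is no such $u$, the inclusion is preserved. □

Introduce variables $x_{uv}\ge0$ for $u\prec v$, and put $m_v=\sum_{u\prec v}n_ux_{uv}$. Informally, $x_{uv}$ says that $u$ is kept detached up to $v$. Let $\lambda$ be the minimum of $\sum_v a_vm_v$ subject to
$$x_{uv}\ge x_{uv'}\qquad(u\prec v\prec v'),\tag{8}$$
$$\sum_{u\prec v}\min\{|S_u\cap W|,\ |W|-q_v\}\,x_{uv}\ge|W|-q_v\qquad(W\subseteq S_v,\ |W|>q_v).\tag{9}$$
Here $v$ ranges over the inner nodes. Constraints (9) are of the knapsack-cover type [8, 19].

**Lemma 5.** *This linear program is solvable in polynomial time, and $\lambda\le8\,d(Y,M)$ for every feasible hierarchy $M$.*

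*Proof.* Fix $v$ and $|W|$. Each term on the left of (9) depends only on $|S_u\cap W|$, and these numbers are additive over children. So dynamic programming on the tree, with state $|S_u\cap W|$, minimizes the left side. Thus (9) can be separated in polynomial time, and the ellipsoid method applies [18].

Let $M$ be feasible; it need not preserve the blocks of $Y$. For an inner node $v$ of level $t$, let $V_v$ be its vertex set. If a cluster of $M_t$ contains more than half of $V_v$, let $Q_v$ be its intersection with $V_v$. Otherwise put $Q_v=\varnothing$. In both cases $M_t$ separates at least $|V_v||V_v\setminus Q_v|/4$ pairs of $V_v$. For inner nodes $u\prec v$, the set $Q_u$ is contained in $Q_v$ or disjoint from it.

For an inner node $u$, put $x_{uv}=1$ if $Q_u$ is nonempty and disjoint from all $Q_{u'}$ with $u\prec u'\preceq v$. Otherwise put $x_{uv}=0$. For a leaf $u$, let $x_{uv}$ be the fraction of its vertices that lie in none of these $Q_{u'}$. Then (8) holds.

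For a fixed $v$, the sets $Q_u$ of the inner nodes with $x_{uv}=1$, together with the vertices counted at the leaves, partition $V_v\setminus Q_v$. Each such $Q_u$ contains more than half of $V_u$. Hence $Pm_v\le2|V_v\setminus Q_v|$, and $\sum a_vm_v\le8\,d(Y,M)$.

It remains to check (9). Put $r=|W|-q_v\ge1$. The cluster sizes of $M_t$ are multiples of $P$, so $|Q_v|\le Pq_v$. Thus at least $Pr$ vertices of the blocks of $W$ lie outside $Q_v$, which gives
$$\sum_{u\prec v}|S_u\cap W|\,x_{uv}\ge r.$$
If truncation at $r$ changes a nonzero term, then the corresponding $u$ is inner and $x_{uv}=1$. That term alone then satisfies (9). □

**Rule 2.** Start with an optimal solution $x$.

1. Delete from the forest, one at a time, all inner nodes $u'$ with $m_{u'}>n_{u'}/128$, and give them empty cores. When $u'$ is deleted, add $x_{u'v}$ to $x_{uv}$ for every current child $u$ of $u'$ and every $v\succ u'$. The ancestor relation on the remaining nodes is kept.
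2. On the remaining forest, start with the cores $S_v$ and apply all detachments $(u,v)$ with $x_{uv}\ge1/64$. Denote the resulting cores by $K_v$.

Deleted nodes play no further role. Write $u\sqsubset v$ if $u\prec v$ and $K_u\subseteq K_v$. Put $r_v=|K_v|-q_v$, and call an inner node *overfull* if $r_v>0$.

**Lemma 6.** *Rule 2 gives a core system of cost at most $128\lambda$. For every remaining node,*
$$128\,m_v\le n_v\le2|K_v|.\tag{10}$$
*The relation $\sqsubset$ is the ancestor relation of a forest, and $x_{uv}<1/64$ whenever $u\sqsubset v$. For every overfull $v$,*
$$\sum_{u\sqsubset v}\min\{n_u,r_v\}\,x_{uv}\ge r_v.\tag{11}$$

*Proof.* The sets $S_u$ of the children of $u'$ partition $S_{u'}$. So a deletion preserves (8) and the remaining numbers $m_v$. It preserves (9) because the function $\min\{\,\cdot\,,r\}$ is subadditive. A deleted node $v$ costs $a_vn_v\le128\,a_vm_v$.

By (8), the second step removes from $S_v$ exactly the sets $S_u$ with $x_{uv}\ge1/64$. Their total size is at most $64m_v\le n_v/2$. This proves the cost bound and (10).

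The remaining cores are nonempty. So $u\sqsubset v$ implies $x_{uv}<1/64$. If $u\sqsubset v$, $u\sqsubset v'$, and $v\prec v'$, then $K_v$ meets $K_{v'}$, and hence $v\sqsubset v'$. As $\sqsubset$ is also transitive, it defines a forest.

Finally, let $u\prec v$ and $K_u\not\subseteq K_v$. Then $K_u$ meets a set $S_{u'}$ removed from $S_v$. We cannot have $u'\prec u$, since then $S_{u'}$ is also removed from $S_u$. Therefore $S_u\subseteq S_{u'}$ and $S_u\cap K_v=\varnothing$. So in (9) with $W=K_v$ only the nodes $u\sqsubset v$ contribute, and (11) follows. □

We now work in the forest defined by $\sqsubset$. Let $h^+$ denote the parent of $h$. For $u\sqsubset h$ put
$$y_{uh}=x_{uh}-x_{uh^+}\ge0,$$
where the second term is zero if $h$ is a root.

Say that $(u,h)$ *passes through* $v$ if $u\sqsubset v\sqsubseteq h$. These nodes $v$ form an upward path. The *price* of $(u,h)$ is $n_u\sum a_v$, summed over this path. It bounds the increase in cost caused by the detachment. Since $x_{uv}=\sum_{h\sqsupseteq v}y_{uh}$, the total price of the vector $y$ is at most $\lambda$.

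Following the scheme of [9] for column-restricted covering problems, we divide the overfull nodes into two types. A node $v$ is of the *first type* if
$$\sum_{u\sqsubset v,\ n_u\ge2r_v}x_{uv}\ge\frac12 .$$
Otherwise it is of the *second type*, and (11) gives
$$\sum_{u\sqsubset v,\ n_u<2r_v}n_ux_{uv}\ge\frac{r_v}2.\tag{12}$$

For the first type we use the following case of the theorem of Chan, Grant, Könemann, and Sharpe on shallow cell complexity, in its derandomized form. The *trace* of an element in a family of sets is the subfamily of sets containing it.

**Theorem 4** [10]. *Consider weighted set cover instances in which, for all $N,k\ge1$, any $N$ of the sets give at most $4Nk$ distinct traces of size at most $k$. There is an absolute constant $\gamma$ such that a cover of weight at most $\gamma$ times the least weight of a fractional cover can be found in polynomial time.*

**Lemma 7.** *In polynomial time one can find detachments of total price at most $2\gamma\lambda$ that remove at least $r_v$ blocks from $K_v$ for every node $v$ of the first type.*

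*Proof.* Let $(u,h)$ cover $v$ if it passes through $v$ and $n_u\ge2r_v$. By (10), such a detachment removes at least $r_v$ blocks. The vector $2y$ is a fractional cover of the nodes of the first type. This is a priority tree cover problem of the kind treated in [10]. We check the hypothesis of Theorem 4.

Take $N$ detachments, and let $\Pi_v$ be the set of those passing through $v$. Suppose that $\Pi_v$ is nonempty and differs from $\Pi_{v'}$ for every child $v'$. Then $v$ is the lower end of a path, or the parent of an upper end, or has two child subtrees containing lower ends. There are at most $3N$ such nodes, and hence at most $3N$ distinct nonempty sets $\Pi_v$.

The trace of $v$ is cut out of $\Pi_v$ by a threshold on $n_u$, so it is determined by $\Pi_v$ and its own size. There are therefore at most $3Nk+1$ traces of size at most $k$. □

For the second type, the removed cores may be nested, so their sizes cannot simply be added. We control the overlap by bounding the number of detachments through each node from both sides.

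**Lemma 8.** *In polynomial time one can find detachments of total price at most $64\lambda$ that remove at least $r_v$ blocks from $K_v$ for every node $v$ of the second type.*

*Proof.* Say that $u$ and the detachments $(u,h)$ have *class* $i$ if $2^i\le n_u<2^{i+1}$. Let $\xi_{iv}$ be the sum of $64x_{uv}$ over the nodes $u\sqsubset v$ of class $i$. For each $i$ we choose detachments of class $i$ so that:

- for every $u$, at most one detachment $(u,h)$ is chosen;
- for every $v$, the number of chosen detachments passing through $v$ lies between $\lfloor\xi_{iv}\rfloor$ and $\lceil\xi_{iv}\rceil$.

By Lemma 6, the part of $64y$ of class $i$ satisfies these conditions fractionally. For each nonroot $u$, attach a new leaf to $u^+$, and extend the paths of all detachments $(u,h)$ down to this leaf. The constraint matrix becomes the incidence matrix of nodes and upward paths in a rooted forest. It is a network matrix and hence totally unimodular [18]. So an integral choice of no greater price can be found in polynomial time. Over all classes, the price is at most $64\lambda$.

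Let $v$ be of the second type. Let $U$ be the set of nodes $u$ that have a chosen detachment passing through $v$ and whose class satisfies $2^i<2r_v$. By (12),
$$\sum_{u\in U}n_u\ge\sum_{i:\,2^i<2r_v}2^i(\xi_{iv}-1)\ge16r_v-4r_v=12r_v.\tag{13}$$

Let $u^*$ be a $\sqsubset$-maximal element of $U$. If $u\in U$ and $u\sqsubset u^*$, then the chosen detachment of $u$ passes through $u^*$, and $n_u\le n_{u^*}$. By the upper bounds at $u^*$ and by (10),
$$\sum_{u\in U,\ u\sqsubseteq u^*}n_u\le n_{u^*}+\sum_{i:\,2^i\le n_{u^*}}2^{i+1}(\xi_{iu^*}+1)\le n_{u^*}+128\,m_{u^*}+4n_{u^*}\le12|K_{u^*}|.$$

Sum this over the maximal elements and compare with (13). We obtain $\sum|K_{u^*}|\ge r_v$. The sets $K_{u^*}$ are pairwise disjoint, lie in $K_v$, and are all removed from it. □

**Algorithm $A_2$:**

*Input:* a hierarchy $Y$ with the required sizes at the levels $1,\dots,\ell$.

*Step 1.* Solve the linear program (8), (9), and apply Rule 2.

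*Step 2.* Apply the detachments of Lemmas 7 and 8 simultaneously.

*Step 3.* Return the hierarchy $M$ given by Lemma 4(a).

*End.*

**Theorem 5.** *Algorithm $A_2$ runs in polynomial time and returns a feasible hierarchy $M$. For every feasible hierarchy $M^*$,*
$$d(Y,M)\le\beta\,d(Y,M^*),\qquad\text{where }\beta=8(192+2\gamma).$$

*Proof.* By Lemmas 4(b), 7, and 8, Step 2 produces an admissible core system. By Lemmas 6–8, its cost is at most $(128+2\gamma+64)\lambda$. It remains to apply Lemmas 4(a) and 5. □

### 3.3. The General Case

Let $G$ now be an arbitrary $L$-graph.

**Algorithm $A_3$:**

*Input:* an instance of Problem $\mathbf H^p_I$ with $I=\{1,\dots,\ell\}$.

*Step 1.* Discard the exact levels with $p_t=1$. Replace each group of exact levels with equal $p_t$ by one level. Its weight is the total weight of the group, and its graph is obtained by a weighted majority vote on each pair.

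*Step 2.* Find a hierarchy $X$ by Theorem 1, ignoring the sizes.

*Step 3.* Apply Algorithm $A_1$ to $X$ and obtain $Y$. If no exact levels remain, put $Y=X$.

*Step 4.* Apply Algorithm $A_2$ to $Y$. Restore the merged levels by repetition and the discarded levels as graphs without edges. Return the resulting hierarchy $M$.

*End.*

**Theorem 6.** *There is an absolute constant $c$ such that, for every instance of Problem $\mathbf H^p_I$ with $I=\{1,\dots,\ell\}$, $0\le\ell\le L$, Algorithm $A_3$ finds in polynomial time a feasible hierarchy $M$ with*
$$d(G,M)\le c\,d(G,M^*),$$
*where $M^*$ is an optimal solution.*

*Proof.* Suppose first that Step 1 changes nothing, and put $\delta=d(G,M^*)$. By Theorem 1, $d(G,X)\le\alpha\delta$, and so $d(X,M^*)\le(\alpha+1)\delta$. Theorem 3 and the triangle inequality give
$$d(X,Y)\le122(\alpha+1)\delta,\qquad d(Y,M^*)\le123(\alpha+1)\delta.$$
By Theorem 5, $d(G,M)\le c'\delta$, where $c'=\alpha+(\alpha+1)(122+123\beta)$.

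Now consider Step 1. The discarded levels add the same amount to the cost of every feasible solution, so they do not worsen the guarantee. Let $G'$ be obtained from $G$ by replacing each graph of each group with the majority graph of that group. Among the $L$-graphs that are constant on every group, $G'$ is nearest to $G$.

Every feasible hierarchy is constant on every group. Hence $d(G,G')\le\delta$ and $d(G',M^*)\le2\delta$. The merged instance is equivalent to the instance $G'$. Therefore $d(G,M)\le(1+2c')\delta$. □

Together with Theorem 2, this gives the full classification.

**Corollary 1.** *Suppose that* P ≠ NP*. For fixed $L$ and $I$, Problem $\mathbf H^p_I$ belongs to APX if and only if $I=\{1,\dots,\ell\}$ for some $\ell$, $0\le\ell\le L$.*

Call a finite ultrametric *homogeneous* if its balls of equal radius have equally many points. An example is the $p$-adic distance on $\{0,\dots,p^k-1\}$.

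**Corollary 2.** *Let $D$ be a positive rational function on the pairs of $V$. The minimum of $\sum_{\{x,y\}}|D(x,y)-U(x,y)|$ over ultrametrics $U$ on $V$ can be approximated within the factor $c$ in polynomial time under either of the following constraints:*

(a) *for given radii $\sigma_i>0$ and integers $b_i\ge1$, every open ball of radius $\sigma_i$ contains at most $b_i$ points;*

(b) *$U$ is isometric to a given homogeneous ultrametric $U_0$ on $n$ points.*

*Proof.* Put $\theta_0=0$. Let $\theta_1<\dots<\theta_L$ be the values of $D$ together with the radii $\sigma_i$ or the positive values of $U_0$. Put $w_t=\theta_t-\theta_{t-1}$, and let $G_t$ join the pairs with $D<\theta_t$.

In case (a), take $I=\varnothing$ and $p_1=1$. For $t>1$, let $p_t$ be the least of $n$ and the numbers $b_i$ with $\sigma_i\ge\theta_t$. In case (b), make all levels exact, and let $p_t$ be the size of an open ball of radius $\theta_t$ in $U_0$.

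The total error of $U$ is the integral, over $\theta>0$, of the distance between the graphs $\{D<\theta\}$ and $\{U<\theta\}$. Given a feasible $U$, choose in each interval $(\theta_{t-1},\theta_t]$ a value $\theta$ minimizing this distance. The corresponding graphs $\{U<\theta\}$ form a hierarchy. Erase the edges of its first level, which does not increase the cost because $G_1$ has no edges. The result is feasible and costs at most the error of $U$.

Conversely, given a feasible hierarchy $M$, let $U(x,y)$ be the total weight of the levels that separate $x$ and $y$. Then $\{U<\theta_t\}=M_t$, and the error of $U$ equals $d(G,M)$. In case (a), the ball constraints hold. In case (b), $U$ is isometric to $U_0$, because hierarchies with the same exact sizes at every level are isomorphic. Now apply Theorem 6. □

**Remark.** Theorem 6 covers Problem $\mathbf A$, so its guarantee cannot be made arbitrarily close to 1 unless P = NP [11]. The constant $c$ is large and has not been optimized; for Problem $\mathbf A^{1,p}$ itself, the guarantees of [16, 17] are much smaller. We leave open whether a guarantee independent of $L$ exists when the number of clusters at each level is prescribed instead of their sizes.
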